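# Load Balancing with Job-Size Testing: Should Predicted Classes Be Separated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler tests each job of a Poisson stream, obtains one of finitely many noisy predictions of its size, and sends it to one of $N$ first-come first-served servers that it cannot observe. Anselmi and Doncel analyze this system when each predicted class has its own servers. We ask whether such separation is the best use of a test among all policies without feedback.

In large, heavily loaded systems, it is. For sizes $X$ with a finite third moment and predictions $Y$, let $S=\mathbb E[\sqrt{\operatorname{Var}(X\mid Y)}]$. For every $N$, load $\rho$ and per-server arrival rate $\lambda$, no policy brings the mean waiting time below $\lambda S^2/(2(1-\rho))$ by more than an explicit constant. Separation with round-robin achieves at most this value as $N\to\infty$.

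At lower loads, separation can be strictly suboptimal. For two job sizes, in a heavy-tailed limit followed by $N\to\infty$, it multiplies the untested waiting time by the squared Bhattacharyya coefficient of the test. A policy that rotates all classes over all servers multiplies it by at most $\rho+2(1-\rho)(1-\mathrm{AUC})$, where AUC is the area under the ROC curve. We prove that this factor is exactly optimal under an explicit condition. When no prediction is conclusive, the condition holds at all sufficiently low loads, and at any given load for sufficiently weak tests.

## 1 Introduction

Testing a job before dispatching it gives partial information about its size. What this information is worth depends on how the scheduler uses it. This paper studies the value of a test when the dispatching policy is optimized over everything the scheduler knows.

### 1.1 Motivation

In the model of Anselmi and Doncel [1], a scheduler obtains a prediction $Y$ of each job size $X$ and does not see the queues. It splits the servers at a cutoff and routes each job at random within the part that matches its prediction. For a given law of $(X,Y)$, the mean waiting time at the servers under the best cutoff converges in large systems to
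$$R^*=\frac{\lambda}{2(1-\rho)}\Big(\mathbb E\big[\sqrt{\mathbb E[X^2\mid Y]}\big]\Big)^2;$$
see [1, Proposition 1]. Two negative conclusions of [1] hold within this family of policies. Testing is of little use when sizes have low variability, and a slightly informative test brings no first-order gain at the servers.

Yet the scheduler also has a clock and remembers its decisions. It could balance predicted work, or send likely short jobs to a server just before likely long ones. We want to know how much such policies can gain, and which measure of the accuracy of a test governs the answer.

### 1.2 Related Work

With exact sizes and identical servers, routing by size intervals is optimal among static policies [2]. Adding round-robin improves on it [3, 4]. Our separating policy applies this known combination to predictions, with safety margins proportional to standard deviations as in Charnetski's appointment rule [5].

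Optimality results for policies with memory are available at two extremes. Without size information, periodic routing is asymptotically optimal in large systems [6]. With exact sizes and workloads, the CARD policy is optimal in heavy traffic [7]. We are not aware of a matching lower bound for noisy predictions without feedback. Work on scheduling with predictions, such as [8, 9], mostly concerns priorities at one server. For a single batch with two job sizes, [8] finds a cost that is linear in the error probabilities. A similar term appears in Section 4.

Without feedback, each server follows an appointment schedule. For identically distributed jobs, constant spacing is asymptotically optimal [10, 11]. Sequencing heterogeneous jobs is harder; see [12] for approximation bounds under ordering assumptions. Our lower bounds must cover all sequences and spacings.

We borrow three ideas. The averaging argument of Proposition 2 extends the classical one for deterministic arrivals [10]. The rounding of arrival times in Section 4 is the mechanism behind integer optimal appointment schedules [13]. The potential used for Theorem 1 is the mean plus the cumulative residual entropy of [14]; we have not seen it used to bound waiting times.

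### 1.3 Contribution

We study two regimes, which parallel those of [1].

- **Large systems, general sizes with a finite third moment.** We prove an inequality between the mean waiting times of the classes that holds for every policy without feedback, every $N$ and every load (Theorem 1). At loads $\rho\ge1/2$, it determines the optimum within an additive constant as $N\to\infty$, and it shows that separation is optimal in heavy traffic (Theorem 2). When the conditional size laws form a location-scale family, we find the exact large-system optimum at every load (Theorem 3). This includes the "No False Small" scenario of [1].

- **Two job sizes in the heavy-tailed limit.** We introduce a rotating policy (Proposition 3). In large systems, the value of a test is given by its AUC in light traffic and by its Bhattacharyya coefficient in heavy traffic (Theorem 4). Rotation is exactly optimal in this limit on an explicit range of loads and tests (Theorem 5). In particular, a weak test yields a first-order gain that separation misses (Corollary 2).

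We do not determine the exact optimum for all tests at intermediate loads, or for a fixed $N$.

### 1.4 Organization

Section 2 gives the model. Sections 3 and 4 treat the two regimes, Section 5 evaluates the bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Load Balancing with Testing and No Feedback

### 2.1 Architecture

There are $N$ unit-speed first-come first-served servers with infinite buffers, empty at time zero.

#### 2.1.1 Jobs

Jobs arrive as a Poisson process of rate $\Lambda:=\lambda N$. Job $j$ has a size $X_j>0$ and a test outcome, or *class*, $Y_j\in\{1,\dots,K\}$. The pairs $(X_j,Y_j)$ are independent copies of $(X,Y)$. We assume $\mathbb E[X^3]<\infty$ and $\rho:=\lambda\mathbb E[X]<1$. Let
$$p_y:=\mathbb P(Y=y)>0,\qquad \mu_y:=\mathbb E[X\mid Y=y],\qquad s_y^2:=\operatorname{Var}(X\mid Y=y).$$
The spare server time per job is $d:=(1-\rho)/\lambda$.

#### 2.1.2 Scheduler

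As in [1], tests run in a stationary M/M/1 queue with mean service time $\sigma<1/\Lambda$. Its trajectory is independent of the pairs $(X_j,Y_j)$. It adds a mean delay $\sigma/(1-\Lambda\sigma)$. By Burke's theorem, its departure times $0<T_1<T_2<\cdots$ form a Poisson process of rate $\Lambda$. Job $j$ is dispatched at time $T_j$.

#### 2.1.3 Dispatching Policy

Let $\mathcal G$ be the $\sigma$-field generated by the scheduler's trajectory, all the classes and an independent random seed. A *policy* is any $\mathcal G$-measurable assignment of jobs to servers. It is *dedicated* if the classes are sent to fixed, disjoint groups of servers.

**Remark 1.** Given $\mathcal G$, the sizes are independent, and $X_j$ has the law of $X$ given $Y=Y_j$. Our lower bounds allow the policy to know future arrivals and predictions. The policies we construct use only the past.

### 2.2 Testing Algorithm: Two Measures of Quality

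Let $F_y^{-1}$ be the quantile function of $X$ given $Y=y$, and let $U$ be uniform on $(0,1)$. Define
$$S:=\sum_y p_ys_y,\qquad \bar X:=\sum_y p_yF_y^{-1}(U).$$
Note that $\mathbb E[\bar X]=\mathbb E[X]$.

In the *two-point model* of [1], $X\in\{x_m,x_M\}$ with $x_m<x_M$ and $p:=\mathbb P(X=x_M)\in(0,1)$. Let $P_m$ and $P_M$ be the laws of $Y$ for short and long jobs, and let $q_y:=\mathbb P(X=x_M\mid Y=y)$. Number the classes so that $P_M(y)/P_m(y)\in[0,\infty]$ is nondecreasing. Set
$$\mathcal A:=\sum_{y,z}\min\{P_m(y)P_M(z),\,P_m(z)P_M(y)\},\qquad \mathcal B:=\Big(\sum_y\sqrt{P_m(y)P_M(y)}\Big)^2. \tag{1}$$

Here $\mathcal B$ is the squared Bhattacharyya coefficient. Also $\mathcal A=2(1-\mathrm{AUC})$, where AUC is the probability that a long job receives a higher class than an independent short job, with ties counting one half. Replacing each minimum in $\mathcal A$ by a geometric mean gives $\mathcal B$, so $\mathcal A\le\mathcal B\le1$.

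The covariance of $F_y^{-1}(U)$ and $F_z^{-1}(U)$ is $(x_M-x_m)^2\min\{q_y(1-q_z),q_z(1-q_y)\}$. Bayes' rule then gives
$$\operatorname{Var}(\bar X)=\mathcal A\operatorname{Var}(X),\qquad S^2=\mathcal B\operatorname{Var}(X). \tag{2}$$
For a binary test with error probabilities $e_m:=P_m(2)$ and $e_M:=P_M(1)$,
$$\mathcal A=e_m+e_M,\qquad \mathcal B=\big(\sqrt{e_m(1-e_M)}+\sqrt{e_M(1-e_m)}\big)^2.$$

### 2.3 Performance Measure

Let $W_j$ be the waiting time of job $j$ at its server. For a policy $\pi$, define
$$R(\pi):=\limsup_{t\to\infty}\frac1{\Lambda t}\,\mathbb E\sum_{T_j\le t}W_j,\qquad R^{(N)}:=\inf_\pi R(\pi). \tag{3}$$
Let $R_0^{(N)}$ be the same optimum without a test, that is, with $K=1$. The *efficiency* of the test is
$$\mathcal E:=\frac{\sigma/(1-\Lambda\sigma)+R^{(N)}}{R_0^{(N)}}.$$
Smaller values are better.

### 2.4 Additional Notation

For i.i.d. copies $\xi_i$ of a variable $\xi$ with negative mean and finite third absolute moment, let
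$$\mathsf M(\xi):=\mathbb E\sup_{l\ge0}(\xi_1+\dots+\xi_l).$$
This is the mean of the stationary waiting time $W$ in a GI/GI/1 queue with increment $\xi$. The idle time $I=(W+\xi)^-$ has mean $|\mathbb E\xi|$, and Marshall's identity [15] states that $2|\mathbb E\xi|\,\mathsf M(\xi)=\operatorname{Var}\xi-\operatorname{Var}I$. This gives Kingman's bound
$$\mathsf M(\xi)\le \frac{\operatorname{Var}\xi}{2|\mathbb E\xi|}. \tag{4}$$
If $\xi=Z-c$ with $Z\ge0$ and $c$ constant, then $I\in[0,c]$ and $\operatorname{Var}I\le(c-\mathbb EZ)\mathbb EZ$. Hence
$$\mathsf M(Z-c)\ge\frac{\operatorname{Var}Z}{2(c-\mathbb EZ)}-\frac{\mathbb EZ}2. \tag{5}$$
Equality holds when $I\in\{0,c\}$. In particular,
$$\mathsf M(\mathrm{Poisson}(\rho)-1)=\frac{\rho^2}{2(1-\rho)}. \tag{6}$$

## 3 Large Systems

### 3.1 Limiting Regime

In this section, limits in $N$ keep the law of $(X,Y)$ fixed. This describes predictions that are available instantly, or a scheduler whose speed grows with $N$. The delay at the scheduler does not depend on the dispatching policy, so we focus on $R^{(N)}$.

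### 3.2 A Constraint on Every Policy

Define
$$b_y:=\frac1{s_y^2}\,\mathbb E\Big[(X-\mu_y)^2\,\frac{X+2\mu_y}3\;\Big|\;Y=y\Big],$$
with $b_y:=\mu_y$ if $s_y=0$. Let $b:=\sum_yp_yb_y$. These constants are positive and do not depend on $N$ or $\rho$. For bounded sizes, they are at most the largest size.

Let $R_y(t):=(\Lambda p_yt)^{-1}\,\mathbb E\sum_{T_j\le t,\,Y_j=y}W_j$ be the mean waiting time of class $y$ up to time $t$.

**Theorem 1.** *For every $N$, every $\rho<1$ and every policy, any finite limit point $(R_y)_y$ of $(R_y(t))_y$ as $t\to\infty$ satisfies*
$$\sum_yp_y\,\frac{s_y^2}{2(R_y+b_y)}\le\frac{1-\rho}\lambda. \tag{7}$$

Thus, giving class $y$ a mean wait $R_y$ uses up about $s_y^2/(2R_y)$ units of spare time per job, however the classes are mixed. The proof follows an entropy of the scheduler's belief about each queue. Every job increases this entropy, and only idle time can remove it.

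### 3.3 Separation in Heavy Traffic

Choose margins $a_y>0$ with $\sum_yp_ya_y=d$. Put $\tau_y:=\mu_y+a_y$ and $c_y:=\Lambda p_y\tau_y$, so that $\sum_yc_y=N$.

The *separating policy* $\pi_a$ reserves $n_y:=\lfloor c_y\rfloor$ servers for class $y$. With probability $n_y/c_y$, a class-$y$ job goes to this group, which is visited in round-robin order. Otherwise, it goes to a uniformly chosen server among the fewer than $K$ unreserved ones.

**Proposition 1.** *For every $N$ and every $\rho<1$,*
$$R(\pi_a)\le\sum_y\frac{p_ys_y^2}{2a_y}+\frac1{2\Lambda}\sum_y\Big(\frac{\tau_y}{a_y}+\frac1{\tau_y}\max_z\frac{\mu_z^2+s_z^2}{a_z}\Big). \tag{8}$$

Optimizing the margins matches Theorem 1.

**Theorem 2.** *There is a constant $C$, depending only on the law of $(X,Y)$, such that for every $N$ and every $\rho\in[1/2,1)$,*
$$\frac{\lambda S^2}{2(1-\rho)}-b\;\le\;R^{(N)}\;\le\;\frac{\lambda S^2}{2(1-\rho)}+\frac{C}{\sqrt N\,(1-\rho)}. \tag{9}$$
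*The lower bound holds for all $\rho<1$. A separating policy achieves the upper bound, and $\sqrt N$ can be replaced by $N$ if all $s_y>0$.*

Compared with $R^*$, the conditional second moment is replaced by the conditional variance. The scheduler can cancel the predictable part of the job sizes. By the lower bound, it can do no more to leading order.

Applying Theorem 2 with and without the test, and using (2), gives the following.

**Corollary 1.** *In the two-point model, $R^{(N)}/R_0^{(N)}\to\mathcal B$ as $N\to\infty$ and $\rho\uparrow1$, at any relative speed.*

This limit does not involve $x_m$, $x_M$ or $p$. For cutoff policies, the efficiency is at least $\mathbb E[X]^2/\mathbb E[X^2]$ [1, Corollary 1]. With optimal dispatching, the relative gain at the servers can be large even when sizes vary little.

### 3.4 No False Small

A second lower bound is useful away from heavy traffic.

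**Proposition 2.** *For every $N$ and every $\rho<1$,*
$$R^{(N)}\ge\mathsf M(\bar X-1/\lambda)\ge\frac{\lambda\operatorname{Var}(\bar X)}{2(1-\rho)}-\frac{\mathbb E[X]}2. \tag{10}$$
*Moreover, every dedicated policy satisfies $R(\pi)\ge\frac{\lambda S^2}{2(1-\rho)}-\frac{\mathbb E[X]}2$.*

**Theorem 3.** *Suppose that there is a variable $Z$, with mean zero and variance one, such that $X$ given $Y=y$ has the law of $\mu_y+s_yZ$ for every $y$. Then, for every $\rho<1$,*
$$\lim_{N\to\infty}R^{(N)}=\mathsf M(SZ-d),$$
*and separating policies approach this value.*

In the "No False Small" scenario of [1], the test is binary and a job predicted as short is short. Then $s_1=0$, so the hypothesis holds. Separation with round-robin is therefore asymptotically optimal at every load in that scenario.

## 4 Heavy Tailed Distributions

We now show that separation can be suboptimal when the test errs in both directions.

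### 4.1 Limiting Regime

Take the two-point model with $p=\alpha x_M^{-\beta}$, where $\alpha>0$ and $0<\beta<1$, as in [1]. Let $x_M\to\infty$ while $x_m$, $N$, $\rho$, $\sigma$, $P_m$ and $P_M$ stay fixed. Then
$$\lambda\to0,\qquad \mathbb E[X]/x_M\to0,\qquad \rho':=\lambda px_M\to\rho,$$
and $\rho'\le\rho$. The scheduler is eventually stable, and its delay tends to $\sigma$.

Without a test, (10) gives a lower bound, and uniform random routing gives the upper bound $\lambda\mathbb E[X^2]/(2(1-\rho))$. Together they yield
$$\frac{R_0^{(N)}}{x_M}\to\frac{\rho}{2(1-\rho)}. \tag{11}$$
The delay at the scheduler is thus negligible in $\mathcal E$. Define
$$\mathcal E_-:=\inf_N\,\liminf_{x_M\to\infty}\mathcal E,\qquad \mathcal E_+:=\limsup_{N\to\infty}\,\limsup_{x_M\to\infty}\mathcal E.$$
Lower bounds on $\mathcal E_-$ apply to every system size.

### 4.2 The Rotating Policy

Let $N\ge K$ and divide time into slots of length $x_M/N$. In slot $k$, the *rotating policy* sends every class-$y$ job to server $(k-y)\bmod N$.

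In each period of length $x_M$, a server receives classes $1,\dots,K$ in consecutive slots and then receives nothing until the next period. Jobs that are probably short arrive just ahead of those that are probably long. No job is held back or reordered.

**Proposition 3.** *For every $N\ge K$ and $\rho\in(0,1)$, the rotating policy gives*
$$\limsup_{x_M\to\infty}\mathcal E\le1-(1-\rho)(1-\mathcal A)\Big(1-\frac{2(K-1)}N\Big). \tag{12}$$

### 4.3 Efficiency of Job-Size Testing

**Theorem 4.** *In the regime of Section 4.1, for every $\rho\in(0,1)$,*
$$\max\Big\{\mathcal A,\;\mathcal B-\frac{2(1-\rho)}{3\rho}\Big\}\le\mathcal E_-\le\mathcal E_+\le\min\big\{\mathcal B,\;\rho+(1-\rho)\mathcal A\big\}. \tag{13}$$
*Hence $\mathcal E_\pm\to\mathcal A$ as $\rho\downarrow0$, and $\mathcal E_\pm\to\mathcal B$ as $\rho\uparrow1$. If only dedicated policies are allowed, then $\mathcal E_-=\mathcal E_+=\mathcal B$ at every load.*

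If $\mathcal A<\mathcal B$, rotation therefore beats all dedicated policies in this limit whenever $\rho<(\mathcal B-\mathcal A)/(1-\mathcal A)$. On part of this range, we can show that no policy does better.

**Theorem 5.** *In the regime of Section 4.1, suppose that $P_m(y),P_M(y)>0$ for all $y$. Let $\theta_y:=P_m(y)/P_M(y)$ and $\Omega:=\max_y\theta_y/\min_y\theta_y$. If*
$$(1-\rho)^2\ge\frac{\sqrt\Omega-1}{\sqrt\Omega+1}, \tag{14}$$
*then*
$$\mathcal E_-=\mathcal E_+=\rho+(1-\rho)\mathcal A.$$

At any given load, (14) holds when $\Omega$ is close enough to one. This determines the value of a short test.

**Corollary 2.** *Consider a binary test whose errors $e_m(\sigma)$ and $e_M(\sigma)$ are nonincreasing in the testing time and differentiable at zero. Suppose that it is uninformative at zero, with $e_m(0)=1-e_M(0)\in(0,1)$. In the regime of Section 4.1, for each $\rho\in(0,1)$ and all sufficiently small $\sigma$,*
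$$\mathcal E_-=\mathcal E_+=1-(1-\rho)\big(1-e_m(\sigma)-e_M(\sigma)\big).$$
*Its derivative at zero is $(1-\rho)(e_m'(0)+e_M'(0))$, whereas the derivative of $\mathcal B$ is zero.*

The first claim follows from Theorem 5, since $\Omega\to1$ as $\sigma\downarrow0$. For the last claim, $\mathcal B$ is a smooth function of $(e_m,e_M)\in(0,1)^2$ and is maximal on the line $e_m+e_M=1$.

The zero derivative of $\mathcal B$ is the counterpart here of [1, Theorem 1], and it resembles the Radner–Stiglitz nonconcavity [16]. In the present regime, it is a consequence of separating the classes.

## 5 Numerical Results

The following numbers are evaluations of our formulas. We use binary tests with $e_m=e_M=e$.

First take the neuroscience workload used in [1], with $x_m=25$ minutes, $x_M=540$ minutes and $p=0.2$. Here $b=231$ minutes. The table compares $R^*$ with the large-system range for the optimum given by (9), rounded to the nearest minute.

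| $e$ | $R^*$, $\rho=0.9$ | Optimum, $\rho=0.9$ | $R^*$, $\rho=0.98$ | Optimum, $\rho=0.98$ |
|---|---|---|---|---|
| 0.25 | 1740 | 888 to 1119 | 9476 | 5861 to 6092 |
| 0.10 | 1204 | 306 to 537 | 6555 | 2693 to 2924 |
| 0.01 | 673 | 0 to 59 | 3662 | 91 to 322 |

In these examples, the loss from random routing grows as the test improves.

In the heavy-tailed regime, $\mathcal A=2e$ and $\mathcal B=4e(1-e)$. For $0<e<1/2$, rotation beats dedicated policies when $\rho<2e$, and Theorem 5 shows that it is optimal when $\rho\le1-\sqrt{1-2e}$. For example, at $e=0.25$ and $\rho=0.25$, the optimal limiting efficiency is $0.625$, while dedicated policies reach $0.75$.

## 6 Conclusion and Perspectives

Whether predicted classes should be separated depends on the load and on the errors of the test. In large systems, separation with round-robin is asymptotically optimal in heavy traffic, and at every load in the "No False Small" scenario. With rare long jobs and inconclusive predictions, rotation is optimal in the large-system limit under (14).

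Condition (14) is sufficient, and we do not claim that it is necessary. Beyond it, the heavy-tailed optimum may combine rotating and dedicated servers. The exact heavy-traffic constant for a fixed number of servers also remains open.

## A Proofs

Throughout, $w_j:=\mathbb E[W_j\mid\mathcal G]$.

### A.1 Proof of Theorem 1

Let $\psi(u):=u-u\ln u$, with $\psi(0)=0$. For a nonnegative variable $V$, define
$$\Psi(V):=\int_0^\infty\psi(\mathbb P(V>x))\,dx.$$

**Lemma 1.** *Let $V\ge0$ and $Z>0$ be independent and square integrable, with means $v$ and $\mu$. Then:*

1. *$\Psi((V-c)^+)\ge\Psi(V)-c$ for all $c\ge0$;*
2. *$\Psi(V)\le\sqrt{2\mathbb E[V^2]}$;*
3. *$\Psi(V+Z)\ge\Psi(V)+\mu+\mathbb E\big[(v+Z)\ln\frac{v+Z}{v+\mu}\big]$.*

*Proof.* Subtracting $c$ removes the part of the integral over $[0,c]$. Since $0\le\psi\le1$ on $[0,1]$, the first claim follows.

For the other claims, we use the tangent inequality
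$$\psi(u)\le c-u\ln c,\qquad u\ge0,\ c>0. \tag{15}$$
Taking $c=e^{-x/a}$ and integrating gives $\Psi(V)\le a+\mathbb E[V^2]/(2a)$. Minimizing over $a>0$ proves the second claim.

For the third, let $\bar F(x):=\mathbb P(V>x)$ for all real $x$. Put $H(x):=\mathbb E[\bar F(x-Z)]=\mathbb P(V+Z>x)$ and $D:=(v+Z)/(v+\mu)$, so that $\mathbb ED=1$. Apply (15) with $u=\bar F(x-Z)$ and $c=H(x)D$, and take expectations:
$$\psi(H(x))\ge\mathbb E[\psi(\bar F(x-Z))]+\mathbb E[\bar F(x-Z)\ln D].$$
If $H(x)=0$, all terms vanish and the inequality still holds. Now integrate over $x\ge0$, using
$$\int_0^\infty\psi(\bar F(x-Z))\,dx=Z+\Psi(V),\qquad \int_0^\infty\bar F(x-Z)\,dx=Z+v.$$
Fubini's theorem applies because $D|\ln D|$ is integrable. ∎

We next bound the last term of Lemma 1(3). For $u>0$,
$$u\ln u-u+1\ge\frac{3(u-1)^2}{2(u+2)}.$$
Indeed, the difference and its derivative vanish at $u=1$. Its second derivative is $1/u-27/(u+2)^3$, which is nonnegative by the arithmetic-geometric mean inequality.

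Take $u=D$, and let $Z$ have the law of $X$ given $Y=y$. Then
$$\mathbb E\Big[(v+Z)\ln\frac{v+Z}{v+\mu_y}\Big]\ge\mathbb E\Big[\frac{(Z-\mu_y)^2}{2\big(v+(Z+2\mu_y)/3\big)}\Big]\ge\frac{s_y^2}{2(v+b_y)}. \tag{16}$$
The last step is Jensen's inequality under the law with density $(Z-\mu_y)^2/s_y^2$. It is trivial if $s_y=0$.

Fix $t$ and condition on $\mathcal G$. Let $\mathcal J_i$ be the set of jobs sent to server $i$ by time $t$. Let $V_i$ be the workload just after the last of them arrives, or zero if there is none. If $j'$ follows $j$ at this server, then
$$W_{j'}=\big(W_j+X_j-(T_{j'}-T_j)\big)^+,$$
and $W_j$ and $X_j$ are conditionally independent. Apply Lemma 1 and (16) to the conditional laws and sum along the sequence:
$$\sum_{j\in\mathcal J_i}\Big(\mu_{Y_j}+\frac{s_{Y_j}^2}{2(w_j+b_{Y_j})}\Big)\le t+\sqrt{2\,\mathbb E[V_i^2\mid\mathcal G]}. \tag{17}$$

The squared workload increases only at arrivals, so $V_i^2\le\sum_{j\in\mathcal J_i}(2W_jX_j+X_j^2)$. Therefore
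$$\sum_i\mathbb E[V_i^2]\le\Lambda t\,\kappa(t),\qquad \kappa(t):=\mathbb E[X^2]+2\sum_yp_y\mu_yR_y(t).$$
The Cauchy–Schwarz inequality also gives
$$\mathbb E\sum_{T_j\le t,\,Y_j=y}\frac1{w_j+b_y}\ge\frac{\Lambda p_yt}{R_y(t)+b_y}.$$
Sum (17) over the servers, take expectations and divide by $\Lambda t$. By concavity of the square root,
$$\mathbb E[X]+\sum_y\frac{p_ys_y^2}{2(R_y(t)+b_y)}\le\frac1\lambda+\sqrt{\frac{2\kappa(t)}{\lambda t}}.$$
Along a sequence on which $(R_y(t))_y$ has a finite limit, the last term vanishes. This proves (7). ∎

### A.2 Proof of Proposition 1

Each server is a stable GI/GI/1 queue. By the renewal-reward theorem, (3) is the average of their stationary mean waits, weighted by their shares of the jobs.

If $n_y\ge1$, a server reserved for class $y$ has Erlang interarrival times with mean $\tau_y$ and variance $\tau_y^2/n_y$. By (4), its mean wait is at most $(s_y^2+\tau_y^2/n_y)/(2a_y)$. The group receives a fraction $n_y/(\Lambda\tau_y)\le p_y$ of the jobs. It thus contributes at most
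$$\frac{p_ys_y^2}{2a_y}+\frac{\tau_y}{2\Lambda a_y}.$$

Let $f_y:=c_y-n_y\in[0,1)$. There are $n_0=\sum_yf_y$ unreserved servers. If $n_0=0$, all jobs go to reserved servers. Otherwise, each unreserved server receives class $y$ as a Poisson stream of rate $f_y/(n_0\tau_y)$. Its load is $1-\sum_yf_ya_y/(n_0\tau_y)$. By the Pollaczek–Khinchine formula, its mean wait is
$$\frac{\sum_yf_y(\mu_y^2+s_y^2)/\tau_y}{2\sum_yf_ya_y/\tau_y}\le\max_z\frac{\mu_z^2+s_z^2}{2a_z}.$$
These servers receive a fraction at most $\sum_y1/(\Lambda\tau_y)$ of the jobs. Adding the contributions gives (8). ∎

### A.3 Proof of Theorem 2

If $R(\pi)<\infty$, there is a finite limit point $(R_y)_y$ with $\sum_yp_yR_y\le R(\pi)$. By the Cauchy–Schwarz inequality and (7),
$$S^2\le\Big(\sum_y\frac{p_ys_y^2}{R_y+b_y}\Big)\Big(\sum_yp_y(R_y+b_y)\Big)\le2d\,(R(\pi)+b).$$
This is the lower bound.

For the upper bound, take
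$$a_y:=d\,\frac{s_y+\eta}{S+\eta}, \tag{18}$$
with $\eta=0$ if all $s_y>0$ and $\eta=N^{-1/2}$ otherwise. The first sum in (8) is at most $S(S+\eta)/(2d)$.

For $\rho\ge1/2$, we have $d\le\mathbb E[X]$, and so $\mu_y\le\tau_y\le\mu_y+\mathbb E[X]/p_y$. Moreover,
$$\frac1{\Lambda a_y}=\frac{S+\eta}{N(1-\rho)(s_y+\eta)},\qquad \frac1d\le\frac1{(1-\rho)\mathbb E[X]}.$$
Substituting these in (8) proves both forms of the upper bound. ∎

### A.4 Proof of Proposition 2

Fix an integer $h\ge1$ and define
$$\Gamma(z_1,\dots,z_h):=\max_{0\le l\le h}(z_1+\dots+z_l).$$
This function is nondecreasing, subadditive and positively homogeneous. It is also 1-Lipschitz in each coordinate.

Let $\mathcal J$ be the set of jobs dispatched by time $t$ that have at least $h$ predecessors at their server. For $j\in\mathcal J$, write $j_i$ for the $i$-th job before $j$ at that server, with $j_0=j$. Let $U_1,\dots,U_h$ be independent uniform variables, independent of $\mathcal G$. Lindley's recursion and Remark 1 give
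$$w_j\ge\mathbb E_U\,\Gamma\Big(\big(F^{-1}_{Y_{j_i}}(U_i)-(T_{j_{i-1}}-T_{j_i})\big)_{i\le h}\Big).$$
We use the same uniform variables for every $j$.

For each $i$, the map $j\mapsto j_i$ is injective on $\mathcal J$, and its image omits at most $h$ of the jobs sent to each server by time $t$. The gaps $T_{j_{i-1}}-T_{j_i}$ sum over $j$ to at most $Nt$. Subadditivity and monotonicity therefore yield
$$\sum_{T_j\le t}w_j\ge\mathbb E_U\,\Gamma\Big(\Big(\sum_{T_j\le t}F^{-1}_{Y_j}(U_i)-Nh\max_yF_y^{-1}(U_i)-Nt\Big)_{i\le h}\Big).$$
Take expectations over $\mathcal G$, apply Jensen's inequality and divide by $\Lambda t$. With $\bar X_i$ independent copies of $\bar X$, we obtain
$$\liminf_{t\to\infty}\frac1{\Lambda t}\mathbb E\sum_{T_j\le t}W_j\ge\mathbb E\,\Gamma\big((\bar X_i-1/\lambda)_{i\le h}\big).$$
Letting $h\to\infty$ and using (5) proves (10).

Now consider a dedicated policy that gives $n_y$ servers to class $y$. Put $d_y:=n_y/(\Lambda p_y)-\mu_y$, so that $\sum_yp_yd_y\le d$. Apply the preceding argument to each group. The resulting bound is infinite if $d_y<0$, or if $d_y=0<s_y$. Otherwise it gives
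$$\liminf_{t\to\infty}R_y(t)\ge\frac{s_y^2}{2d_y}-\frac{\mu_y}2,$$
with $0/0:=0$. The claim follows because $\sum_yp_ys_y^2/d_y\ge S^2/d$ by the Cauchy–Schwarz inequality. ∎

### A.5 Proof of Theorem 3

Under the hypothesis, $\bar X$ has the law of $\mathbb E[X]+SZ$. Proposition 2 gives $R^{(N)}\ge\mathsf M(SZ-d)$.

For the converse, use the margins (18) with a fixed $\eta\in(0,1)$. As $N\to\infty$, every $n_y$ tends to infinity, and the contribution of the unreserved servers vanishes by Section A.2.

At a class-$y$ server with interarrival time $E$, split the increment as
$$\mu_y+s_yZ-E=\big(s_yZ-(1-\eta)a_y\big)+\big(\tau_y-E-\eta a_y\big).$$
The supremum of a sum is at most the sum of the suprema. Using (4) and $a_y\ge s_yd/(S+\eta)$, the mean wait is at most
$$s_y\,\mathsf M\Big(Z-\frac{(1-\eta)d}{S+\eta}\Big)+\frac{\tau_y^2}{2n_y\eta a_y},$$
where the first term is zero if $s_y=0$. Hence
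$$\limsup_{N\to\infty}R^{(N)}\le S\,\mathsf M\Big(Z-\frac{(1-\eta)d}{S+\eta}\Big).$$
If $S=0$, we are done. Otherwise, $c\mapsto\mathsf M(Z-c)$ is finite and convex on $(0,\infty)$, hence continuous. Letting $\eta\downarrow0$ gives $S\,\mathsf M(Z-d/S)=\mathsf M(SZ-d)$. ∎

### A.6 Proof of Proposition 3

Measure time and work in units of $x_M$. Fix a server, and extend its input periodically in law to negative times. This can only increase its workload. The workload at time $t$ is
$$V(t)=\sup_{x\ge0}\{L(x)+\epsilon(x)-x\},$$
where $L(x)$ counts the long jobs and $\epsilon(x)$ is the short work received in $[t-x,t)$. Arrivals are Poisson, so the mean wait of class $y$ is at most the average of $\mathbb EV(t)$ over a class-$y$ slot.

**Removing short work.** Long jobs arrive at rate $N\rho'P_M(y)$ during a class-$y$ slot. For an upper bound, raise this rate to $N\rho P_M(y)$. The law of $L$ then no longer depends on $x_M$. For $0<\eta<1-\rho$,
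$$V(t)\le V_\eta(t)+\eta+\sup_{l\in\mathbb N_0}\{\epsilon(l)-\eta l\},\qquad V_\eta(t):=\sup_{x\ge0}\{L(x)-(1-\eta)x\}.$$

The amounts of short work in successive periods are i.i.d., with mean at most $\lambda x_m$ and variance at most $\lambda x_m^2/x_M$. By (4), the expectation of the supremum over $l$ tends to zero as $x_M\to\infty$, uniformly in $t$.

Since $L(x)/x\to\rho<1$, the variable $V_\eta(t)$ decreases almost surely to $V_0(t)$ as $\eta\downarrow0$. For $\eta\le\eta_0<1-\rho$, it is bounded by $1+\sup_l\{L(l)-(1-\eta_0)l\}$. This bound is integrable, and its law does not depend on $t$. By dominated convergence, it suffices to compute the slot averages of $\mathbb EV_0(t)$.

**The periodic queue.** For every real $v$, we have $v=\int_0^1\lfloor v+u\rfloor\,du$. The supremum defining $V_0(t)$ is attained, and $L$ is integer valued and nondecreasing. Hence, for $0<u<1$,
$$\lfloor V_0(t)+u\rfloor=\max_{x\ge0}\{L(x)+\lfloor u-x\rfloor\}=\max_{l\in\mathbb N_0}\{L(u+l)-l\}.$$
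The increments $L(u+l)-L(u+l-1)$ are i.i.d. Poisson with mean $\rho$. By (6),
$$\mathbb EV_0(t)=\frac{\rho^2}{2(1-\rho)}+\int_0^1\mathbb EL(u)\,du. \tag{19}$$

Let $t$ and $t'$ be independent and uniform in the slots of classes $y$ and $z$ of one period. The contribution of class $z$ to the average of the integral in (19) is $\rho P_M(z)\,\mathbb E[1-\{t-t'\}]$, where $\{\cdot\}$ denotes the fractional part. The expectation equals $1-(y-z)/N$ if $z<y$, equals $1/2$ if $z=y$, and equals $(z-y)/N$ if $z>y$.

For $z<y$, put $D_{zy}:=P_m(z)P_M(y)-P_m(y)P_M(z)\ge0$. By (1),
$$\frac{\mathcal A}2=\frac12\sum_yP_m(y)P_M(y)+\sum_{z<y}P_m(y)P_M(z),\qquad \sum_{z<y}D_{zy}=1-\mathcal A.$$
Weight class $y$ by $p_y\to P_m(y)$ and return to the original units. This gives
$$\limsup_{x_M\to\infty}\frac{R(\pi)}{x_M}\le\frac{\rho^2}{2(1-\rho)}+\rho\Big(\frac{\mathcal A}2+\sum_{z<y}\frac{y-z}N\,D_{zy}\Big).$$
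Bounding $y-z$ by $K-1$ and using (11) proves (12). ∎

### A.7 Proof of Theorem 4

Equations (2), (10) and (11) give $\mathcal E_-\ge\mathcal A$. In the same way, the last part of Proposition 2 gives the lower bound $\mathcal B$ for dedicated policies.

Since $b_y\le\mu_y+x_M/3$, we have $\limsup b/x_M\le1/3$. The lower bound in (9), with (2) and (11), then gives $\mathcal E_-\ge\mathcal B-2(1-\rho)/(3\rho)$.

Letting $N\to\infty$ in (12) gives $\mathcal E_+\le\rho+(1-\rho)\mathcal A$.

It remains to reach $\mathcal B$ with dedicated policies. Fix a positive probability vector $(\kappa_y)_y$. Give class $y$ a group of $n_y=\lfloor N(\rho P_M(y)+(1-\rho)\kappa_y)\rfloor$ servers, and route uniformly at random within it. For large $N$, we have $n_y>N\rho P_M(y)$. By the Pollaczek–Khinchine formula, the mean wait of class $y$ divided by $x_M$ converges to
$$\frac{N\rho P_M(y)}{2(n_y-N\rho P_M(y))}.$$
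As $N\to\infty$, the efficiency of this policy therefore tends to $\sum_yP_m(y)P_M(y)/\kappa_y$. The infimum over $\kappa$ is $\mathcal B$. ∎

### A.8 Proof of Theorem 5

By Theorem 4, only the lower bound is needed. We round arrivals into batches and bound their cost from below by a quadratic function of their composition. Condition (14) makes this function convex, so Jensen's inequality applies.

Write $\theta_-:=\min_y\theta_y$ and $\theta_+:=\max_y\theta_y$.

**Step 1: a tangent bound for the backlog.** Fix $h\ge1$. For $B\in\mathbb N_0^h$, let $f(B):=\Gamma(B_1-1,\dots,B_h-1)$, with $\Gamma$ as in Section A.4. Let $\Phi(r):=\mathbb Ef(B)$, where the $B_i$ are independent Poisson variables with means $r_i$. Derivatives of $\Phi$ are expectations of the corresponding forward differences $\Delta_i$ of $f$.

Consider the partial sums $\sum_{i\le l}(B_i-1)$ for $0\le l\le h$. Let $\ell_h$ be the last index at which they equal $f(B)$. Let $\ell_h'$ be the last index at which they are at least $f(B)-1$. Then $\Delta_if=\mathbb I\{\ell_h\ge i\}$.

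Increasing $B_i$ by one moves the last maximizer to $\ell_h'$ if $\ell_h<i\le\ell_h'$, and leaves it unchanged otherwise. Thus
$$\Delta_i\Delta_jf=\mathbb I\{\ell_h<i\le\ell_h'\}\,\mathbb I\{\ell_h<j\le\ell_h'\}.$$
This matrix is positive semidefinite, so $\Phi$ is convex.

At $r=(\rho,\dots,\rho)$, let $\phi_h$ be the value of $\Phi$, let $g_i^{(h)}:=\mathbb P(\ell_h\ge i)$, and let $G_h:=\sum_{i=1}^hg_i^{(h)}$. Convexity gives
$$\Phi(r)\ge\phi_h-\rho G_h+\sum_{i=1}^hg_i^{(h)}r_i. \tag{20}$$
As $h\to\infty$, $\ell_h$ increases to the last maximizer $\ell$ of the infinite walk. Hence $g_i^{(h)}\uparrow g_i:=\mathbb P(\ell\ge i)$ and $G_h\uparrow G:=\mathbb E\ell$. By (6), $\phi_h\uparrow\rho^2/(2(1-\rho))$.

**Step 2: the sequence $g$.** Let $\nu$ be the time at which this walk first hits $-1$. It has the Borel law
$$\mathbb P(\nu=n)=\frac{e^{-\rho n}(\rho n)^{n-1}}{n!},\qquad \mathbb E\nu=\frac1{1-\rho},\qquad \mathbb E[\nu^2]=\frac1{(1-\rho)^3}.$$
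Split the walk at time $i$ and reverse its first $i$ steps. This shows that $\mathbb P(\ell=i)$ equals $\mathbb P(\nu>i)$ times the probability that the walk stays negative after time zero. Summing over $i\ge0$ identifies the latter as $1-\rho$. Therefore
$$G=\frac{1-\rho}2\,\mathbb E[\nu(\nu-1)]=\frac12\Big(\frac1{(1-\rho)^2}-1\Big).$$

The ratio $\mathbb P(\nu=n+1)/\mathbb P(\nu=n)=\rho e^{-\rho}(1+1/n)^{n-1}$ increases with $n$, so the Borel probabilities are log-convex. Tail sums preserve log-convexity. Taking them twice shows that $(g_i)_{i\ge0}$ is log-convex, with $g_0=1$.

Kaluza's theorem [17] states that for a positive log-convex sequence with $g_0=1$, the numbers $\zeta_i$ defined by $g_n=\sum_{i=1}^n\zeta_ig_{n-i}$, $n\ge1$, are nonnegative. Summing this relation over $n$ gives
$$\sum_{i\ge1}\zeta_i=\frac G{1+G}=\frac{1-(1-\rho)^2}{1+(1-\rho)^2}\le\sqrt{\theta_-/\theta_+}. \tag{21}$$
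The inequality is equivalent to (14).

**Step 3: a convex quadratic form.** Let $\gamma=(\gamma_{n,y})$, with $n\in\mathbb Z$, be a finitely supported real array. Define
$$r_n:=\sum_y\gamma_{n,y},\qquad \omega_n:=\sum_y\theta_y\gamma_{n,y},\qquad k_n:=\sum_{i\ge1}g_ir_{n-i},$$
$$Q_n:=\frac12\sum_{y,z}\min\{\theta_y,\theta_z\}\gamma_{n,y}\gamma_{n,z},\qquad \mathcal Q(\gamma):=\sum_n(Q_n+\omega_nk_n).$$
Expanding the square gives the identity below, and restricting the integral to $[0,\theta_-]$ gives the inequality:
$$2(Q_n+\omega_nk_n)=\int_0^{\theta_+}\Big(k_n+\sum_{y:\,\theta_y>x}\gamma_{n,y}\Big)^2dx-\theta_+k_n^2\ge\theta_-(r_n+k_n)^2-\theta_+k_n^2.$$

By the definition of $\zeta$, we have the convolution identity $k=\zeta*(r+k)$. Young's inequality and (21) give $\theta_+\|k\|_2^2\le\theta_-\|r+k\|_2^2$. Thus the quadratic form $\mathcal Q$ is nonnegative, and hence convex.

**Step 4: rounding an arbitrary policy.** Fix $N$ and a policy, and measure time and work in units of $x_M$. Setting short sizes to zero can only reduce waiting times. In the resulting system, job $j$ waits
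$$\max_i\{L_{ij}+T_i\}-T_j=\int_0^1\Big(\max_i\{L_{ij}+\lfloor T_i+u\rfloor\}-\lfloor T_j+u\rfloor\Big)du.$$
Here $i\le j$ ranges over the jobs of the same server, and the integer $L_{ij}$ counts its long jobs from $i$ up to but excluding $j$. The integrand is the waiting time when arrivals are moved to the times $\lfloor T_j+u\rfloor$ and keep their order. By Fatou's lemma, it suffices to bound the lower limit of the mean wait in this batch system for each fixed $u$.

Fix $u$, a horizon $t$ and a server. Keep only the jobs with $T_j\le t$, and condition on $\mathcal G$. Let $\gamma_{n,y}$ be $q_y$ times the number of class-$y$ jobs in batch $n$, and use the notation of Step 3. Then $r_n$ is the mean number of long jobs in batch $n$. Let $v_n$ be the mean backlog that this batch finds.

Each job in batch $n$ waits for this backlog. In addition, each pair of jobs in the batch, of classes $y$ and $z$, contributes at least $\min\{q_y,q_z\}$ to the mean total wait. These minima sum to
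$$\frac12\sum_{y,z}\min\Big\{\frac1{q_y},\frac1{q_z}\Big\}\gamma_{n,y}\gamma_{n,z}-\frac{r_n}2.$$
By Bayes' rule, $1/q_y\ge\theta_y(1-p)/p$. The conditional mean of the total wait at this server is therefore at least
$$\frac{1-p}p\,J-\frac12\sum_nr_n,\qquad J:=\sum_n(Q_n+\omega_nv_n). \tag{22}$$

**Step 5: averaging.** Let $\bar q:=\max_yq_y$, which tends to zero as $x_M\to\infty$. A Bernoulli and a Poisson variable, both of mean $q$, can be coupled at mean distance $2(e^{-q}-1+q)\le q^2$. Keep only the last $h$ batches in the backlog. Since $f$ is 1-Lipschitz in each coordinate, (20) gives
$$v_n\ge\Phi(r_{n-1},\dots,r_{n-h})-\bar q\sum_{i=1}^hr_{n-i}\ge\phi_h-\rho G_h+k_n-\sum_{i\ge1}\delta_ir_{n-i}.$$
Here $\delta_i:=g_i-g_i^{(h)}+\bar q\,\mathbb I\{i\le h\}\ge0$, and $\sum_i\delta_i=G-G_h+h\bar q$.

We have $\omega_n\le\theta_+r_n$ and $Q_n\ge\theta_-r_n^2/2$. By the Cauchy–Schwarz inequality,
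$$\sum_n\omega_n\sum_i\delta_ir_{n-i}\le\theta_+\Big(\sum_i\delta_i\Big)\sum_nr_n^2\le\varepsilon J,\qquad \varepsilon:=2\Omega\,(G-G_h+h\bar q).$$
Consequently,
$$(1+\varepsilon)J\ge\mathcal Q(\gamma)+(\phi_h-\rho G_h)\sum_n\omega_n. \tag{23}$$

Average (23) over the servers and take expectations. By Step 3 and Jensen's inequality, we may replace $\gamma$ on the right by its mean $\bar\gamma$. Within the horizon, $\bar\gamma_{n,y}=\rho'P_M(y)$, except in at most two boundary batches where it is smaller. Moreover,
$$\sum_y\theta_yP_M(y)=1,\qquad \sum_{y,z}\min\{\theta_y,\theta_z\}P_M(y)P_M(z)=\mathcal A.$$
It follows that $\mathcal Q(\bar\gamma)/t\to\rho'^2(\mathcal A/2+G)$ and $\sum_n\bar\omega_n/t\to\rho'$ as $t\to\infty$.

The mean number of jobs per server by time $t$ is $\rho't/p$. Dividing (22) by this number and returning to the original units, every policy satisfies
$$\frac{R(\pi)}{x_M}\ge\frac{1-p}{1+\varepsilon}\Big(\rho'\Big(\frac{\mathcal A}2+G\Big)+\phi_h-\rho G_h\Big)-\frac p2.$$
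The right-hand side depends on neither the policy nor $N$. Let $x_M\to\infty$ and then $h\to\infty$. We obtain
$$\liminf_{x_M\to\infty}\frac{R^{(N)}}{x_M}\ge\frac{\rho\mathcal A}2+\frac{\rho^2}{2(1-\rho)}.$$
By (11), $\mathcal E_-\ge\rho+(1-\rho)\mathcal A$. ∎
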